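\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\BDD}{\textsc{bdd}}
\newcommand{\BDDs}{\textsc{bdd}s}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qed}{\ensuremath{\hfill \square}}

\title{Binary Decision Diagrams:\\ from Uniform Sampling to Optimal Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{BDDs: from Uniform Sampling to Optimal Ordering}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
The size of a reduced ordered binary decision diagram (\textsc{robdd}) depends on
the order of the variables, and finding the best order is NP-hard. The known
methods for counting and sampling these diagrams work with one fixed order.
We compare all orders at once, for diagrams with $n$ nodes on $k$ variables
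where $k^{150}\le n\le 2^k/k^{150}$. In this range, a uniformly random
\textsc{robdd} of size $n$ has, with probability at least $1-n^{-1+o(1)}$, exactly
the minimum size over the $k!$ orders. If its variables are secretly permuted, a
randomized algorithm that only evaluates the function rebuilds an optimal diagram,
with the same probability, in time polynomial in $n$. In the same range we obtain
an almost uniform sampler and an approximate counting algorithm, both in expected
time polynomial in $n$, for the Boolean functions having a diagram of size at most
$n$ in \emph{some} order.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Once an order of its $k$ variables is chosen, a Boolean function has a unique
reduced ordered binary decision diagram, or \textsc{robdd}~\cite{Bryant86}.
The same function may have a diagram of linear size in one order and of
exponential size in another. Choosing the order is thus the main difficulty in the
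use of this data structure, and the intrinsic complexity of a function is its size
in the \emph{best} order~\cite{Wegener00}. This quantity is hard to reach. Given a
diagram, finding an optimal order is NP-hard~\cite{BW96}, and so is approximating
the optimal size within any constant factor~\cite{Sieling02}. The exact algorithm
of Friedman and Supowit~\cite{FS90} takes time $3^kk^{O(1)}$, and its quantum
speed-up is still exponential~\cite{Tani20}. Diagrams can be learned from
membership and equivalence queries in polynomial time when the order is given,
whereas learning the diagram of the best order is hard~\cite{GG95}.

These hardness results concern the worst case. For a uniformly random Boolean
function all orders give essentially the same size, of order
$2^k/k$~\cite{Wegener94,GPS04}, which says nothing about compressible functions.
For random 2-CNF formulas, thresholds between polynomial and exponential size were
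recently found~\cite{CLL26}. A direct model of compressible functions is due to
Cl\'ement and Genitrini~\cite{CG20}, who count the \textsc{robdd}s of a prescribed
size $n$ and sample them uniformly. They later achieved this in time polynomial in
$n$ and $k$~\cite{CG23}. Both papers fix the order. They leave open whether the
sampled diagrams represent functions of complexity $n$, or are badly ordered
versions of smaller diagrams. To our knowledge, no polynomial method was known for
counting or sampling functions according to their size in the best order.

We answer these questions for all sizes in the range
\begin{equation}
\label{eq:range}
k^{150}\le n\le 2^k/k^{150},
\end{equation}
that is, from a fixed polynomial in $k$ up to a polynomial factor below the largest
possible size. We prove that a uniform \textsc{robdd} of size $n$ is
\emph{optimally ordered} with probability at least $1-n^{-1+o(1)}$: none of the
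$k!$ orders saves a single node. Moreover, with high probability the optimal order
is unique apart from its first $O(\log n)$ and last $O(\log\log n)$ variables
(Theorem~\ref{thm:optimal}). If the order is hidden, an optimal diagram can be
rebuilt with high probability from evaluations of the function, in time polynomial
in $n$ (Theorem~\ref{thm:recover}). Finally, the functions whose optimal size is at
most $n$ can be sampled almost uniformly, and counted approximately, in expected
polynomial time (Theorem~\ref{thm:sample}).

The proof of optimality is enumerative. Diagrams of size less than $n$ are
$\Omega(n)$ times rarer than those of size $n$, so any \emph{fixed} order improves a
random diagram with probability $O(1/n)$. A union bound over all orders is far too
weak to conclude. We show that a typical diagram records its own order in the
correlations of the function on subcubes of dimension three, and that the
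proportion of atypical diagrams is much smaller than $1/k!$. A competing diagram
may therefore be assumed typical too. It must then have almost the same order, and
only $n^{o(1)}$ competitors remain, up to symmetry.

One motivation of~\cite{CG20} is the testing of algorithms. In the
range~\eqref{eq:range}, a uniform sampler followed by a random renaming of the
variables gives instances of the ordering problem whose optimum is known with high
probability. Our statements are asymptotic. The exponent $150$ has not been
optimized, and we prove nothing for linear or quadratic sizes.

Section~\ref{sec:context} presents diagrams as sequences of graphs and compares the
numbers of diagrams of consecutive sizes. Section~\ref{sec:shape} describes the
shape of almost all diagrams. In Section~\ref{sec:algo} we read the order from the
function and deduce the three theorems.

\section{Decision diagrams as sequences of graphs}
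\label{sec:context}

We refer to~\cite{Knuth11,Wegener00} for background. Throughout, $n$
satisfies~\eqref{eq:range}, $k$ tends to infinity, implicit constants are absolute
and $\log$ has base $2$. The \emph{standard order} tests $x_k$ first and $x_1$ last.
A variable is \emph{above} another if it is tested earlier.

\begin{definition}[Diagram]
\label{def:bdd}
A \BDD\ is a directed acyclic graph with a single source, whose sinks are distinct
Boolean constants, of index $0$. Every other vertex, called a \emph{node}, has an
index in $\{1,\dots,k\}$ and an ordered pair of distinct children of smaller index.
No two nodes have the same index and the same pair of children.
\end{definition}
A node of index $j$ tests $x_j$, and these nodes form \emph{level} $j$. Each function
$f$ has exactly one \BDD~\cite{Bryant86}. Its \emph{size} $|f|$ is its number of
nodes; unlike~\cite{CG20}, we do not count the sinks. We write
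$\cB_m=\{f:|f|\le m\}$ and $M(m)=|\cB_m|$.

\par\smallskip
\noindent\textbf{Cuts and level graphs.}
We use the following form of the classical quasi-reduced diagram.

\begin{definition}[Cut, level graph]
For $0\le j\le k$, the \emph{cut} $F_j$ of $f$ is the set of functions of
$x_1,\dots,x_j$ obtained by fixing $x_{j+1},\dots,x_k$. Its \emph{width} is
$w_j=|F_j|$, and it is \emph{full} if $w_j=2^{2^j}$. For $j\ge1$, the \emph{level
graph} $G_j$ has vertex set $F_{j-1}$ and one arc $(g|_{x_j=0},g|_{x_j=1})$ for each
$g\in F_j$. The two coordinates are the \emph{low} and \emph{high ends} of the arc.
We denote by $s_j$ the number of loops and by $p_j=w_j-s_j$ the number of other
arcs, called \emph{proper}.
\end{definition}
The proper arcs of $G_j$ are the nodes of level $j$, so $|f|=\sum_jp_j$. A level graph
has no repeated arc and no isolated vertex. Conversely, a sequence of such graphs
defines a function as soon as $F_0\subseteq\{0,1\}$, the arcs of each graph are the
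vertices of the next, and $G_k$ has one arc. We have
\begin{equation}
\label{eq:widths}
w_{j-1}\le 2w_j,\qquad w_j\le w_{j-1}^2,\qquad |w_j-w_{j-1}|\le p_j .
\end{equation}
In particular $w_j\le 2+p_1+\dots+p_j\le|f|+2$. Any two widths satisfying the first
two inequalities can be joined by a level with $p_j=|w_j-w_{j-1}|$, which we call
\emph{economical}. If $w_j\ge w_{j-1}$, take all the loops and any $w_j-w_{j-1}$
proper arcs. Otherwise take $w_{j-1}-w_j$ vertex-disjoint proper arcs and a loop at
every other vertex.

\par\smallskip
\noindent\textbf{Shuffling and switching.}
The \emph{head} of $f$ at cut $j$ is the partition of the assignments of
$x_{j+1},\dots,x_k$ according to the subfunction they induce. The \emph{tail} is
the set $F_j$. A function is the same thing as a head with some number $w$ of
classes, a tail with $w$ elements, and one of the $w!$ bijections between them.
The tail determines $G_1,\dots,G_j$, and the head amounts to $G_{j+1},\dots,G_k$ with
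unnamed vertices. When we modify arcs of $G_j$, each arc stays attached to its class
of the head.

\emph{Shuffling cut $j$} means replacing the bijection by a uniformly random one.
This preserves $F_0,\dots,F_j$ and the isomorphism types of all level graphs. It
therefore preserves the uniform distribution on any set of functions defined by
these types. We use the classical inequality for random
permutations~\cite{Maurey79,McDiarmid89}: if $X$ is a function of a uniform
permutation of $v$ elements, and a transposition changes $X$ by at most $c$, then
\begin{equation}
\label{eq:azuma}
\Pr\big(|X-\E X|\ge\delta\big)\le 2\exp\big(-\delta^2/(2vc^2)\big).
\end{equation}

Our other tool is the switching method, familiar from random regular
graphs~\cite{Wormald99}. Suppose that each function of a set $\cE$ can be modified
in at least $A$ ways into a function of $\cB_m$, and that each result can be
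\emph{undone} in at most $B$ ways, meaning that it comes from at most $B$ pairs
(function, modification). Then $|\cE|\le M(m)B/A$.

\begin{proposition}
\label{prop:growth}
There is a constant $C$ such that $M(n-r)\le (C/n)^rM(n)$ for all integers
$0\le r\le n/2$.
\end{proposition}
\begin{proof}
We show that $M(m+1)=\Omega(m)M(m)$ for $n/2\le m<n$. Put $a=\lceil m/k\rceil$,
$b=\lfloor m/2\rfloor$ and $K=k-\lfloor\log a\rfloor$, so that $K\ge150\log k$.

We first bound $M(m)$ from below. Define $a=u_0<\dots<u_t=b$ by
\[
u_{i+1}-u_i=\min\big(\lfloor u_i/4\rfloor,\ \lceil 4m/K\rceil,\ b-u_i\big).
\]
Then $t\le4\log k+K/8+1$. Build a diagram upwards from economical levels. The width
goes from $2$ to $a$ in $\lceil\log\log a\rceil$ levels, runs through
$u_0,\dots,u_t,\dots,u_0$, goes from $a$ to $1$ in $\lceil\log a\rceil$ levels, and then
stays equal to $1$. This requires at most $k-3K/4+9\log k+4\le k$ levels and
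$2b-3\le m$ nodes. A step between widths $u$ and $u+p$ with $p\le u/4$ can be made in
$\binom{u(u-1)}{p}$ or $\frac{(u+p)!}{(u-p)!\,p!}$ ways, according to its direction.
Both numbers are at least $(u^2/(2p))^p$. We have $u_{i+1}-u_i\le5m/K$, and
$\prod_iu_i^{u_{i+1}-u_i}\ge(4/5)^b\,b!/a!$, and $a!\le4^m$. Hence, for a constant
$c>0$,
\[
M(m)\ge\big((4/5)^b\,b!/a!\big)^4\big(K/(10m)\big)^m\ge(cmK)^m .
\]

Next we count the nonconstant functions of $\cB_m$ with at most $0.9m$ nodes outside
a largest level. At most $\prod_j(m+2)^{2p_j}/p_j!$ functions have given
$p_1,\dots,p_k$. Let $x$ be the size of a largest level, $y$ the number of other nodes
of index greater than $K$, and $z\le0.9m$ the number of remaining nodes. Then
$y\le2^{k-K}-1\le m/k$, so $k^y\le 2^m$. The number of these functions is at most
\[
k\sum_{x,y,z}\frac{(m+2)^{2(x+y+z)}k^yK^z}{x!\,y!\,z!}
\le k\,(m+2)^me^{3(m+2)}\,2^mK^{0.9m}=o(M(m)).
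\]

So at least half of the functions of $\cB_m$ have more than $0.9m$ nodes and fewer
than $0.1m$ on each level. In such a \BDD, choose $j$ so that between $0.1m$ and
$0.2m$ nodes have index less than $j$. At least $1.2m$ edges leave nodes of index
greater than $j$, and at least $0.2m-2$ of them share their target with another
edge. Redirect one of these to a new node of index $j$, whose children can be chosen
in $\Omega(m^2)$ ways. The result satisfies Definition~\ref{def:bdd}. There are
$\Omega(m^3)$ modifications, and each is undone by naming the new node and the former
target, in $O(m^2)$ ways. \Qed
\end{proof}

Thus $(1-O(1/n))M(n)$ functions have size exactly $n$, and we may work in $\cB_n$.

\begin{definition}[Negligible set]
A set of functions is \emph{negligible} if it has at most $e^{-\Omega(k^3)}M(n)$
elements.
\end{definition}
This bound absorbs factors such as $k!$, $2^{O(k)}$ and $n^{O(1)}$. In a switching we
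may therefore fix beforehand the indices and widths of the few cuts involved.
By Proposition~\ref{prop:growth}, the functions of size less than $n/2$ form a
negligible set.

\section{Shape of almost all diagrams}
\label{sec:shape}

We show that, outside a negligible set, a diagram begins with a complete binary
tree, ends with a full cut, and is wide in between. All functions in this section
belong to $\cB_n$. We set
\[
W=n/k^4\qquad\text{and}\qquad L=n/k^{10}.
\]

\par\smallskip
\noindent\textbf{The two ends.}
A variable spent where the diagram is narrow would create many more diagrams if it
were spent where the diagram is wide. Narrow parts are thus as short as possible.

\begin{proposition}
\label{prop:narrow}
Outside a negligible set, the following holds for all $i<j$ such that
$w_i,\dots,w_j\le W$.
\begin{itemize}[topsep=0pt]
\item[(i)] If $w_j\le w_i$, then $w_i>2^{j-i-1}w_j$.
\item[(ii)] If $i=0$, then $w_j>2^{2^{j-1}}$.
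\end{itemize}
\end{proposition}
\begin{proof}
Assume $|f|\ge n/2$. Then $w_0=2$, and some level has at least $n/(2k)>W$ nodes, so
it is not among the levels $i+1,\dots,j$. In case (ii) we have $w_j\ge2$, since
otherwise $|f|\le kW$. If (i) or (ii) fails, the levels $i+1,\dots,j$ can be replaced
by $j-i-1$ economical levels with monotone widths. By~\eqref{eq:widths} the size
does not increase. Insert the spare variable just above the large level, and move
to it an arbitrary subset of the nodes of that level. This gives at least
$2^{n/(2k)}$ modifications.

To undo one, give the position of the spare variable and the removed level graphs.
With their vertices numbered, each of these graphs is a list of at most $W$ pairs
of integers at most $W$. There are at most $k\,2^{3k^2W}=k\,2^{3n/k^2}$
possibilities. \Qed
\end{proof}

\begin{definition}[Top and bottom]
The \emph{depth} $d=d(f)$ is the largest integer such that $w_{k-d}=2^d$. For
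nonconstant $f$, we denote by $J=J(f)$ the largest index of a full cut. Level $j$ is
\emph{doubling} if $w_{j-1}\ge1.9\,w_j$.
\end{definition}
The first $d$ levels form a complete binary tree with distinct leaves. Permuting the
first $d$ variables therefore changes neither the widths nor the size. We have
$d\le\log(n+2)$ and $J\le\log\log(n+2)$. The next two statements say that a single
level where the width changes quickly forces the corresponding end to be complete.

\begin{proposition}
\label{prop:top}
For every integer $t\ge0$, at most $n^{O(1)}\,7^{-2^t}M(n)$ functions have a doubling
level $j$ with $w_j\ge10\cdot2^t$ and $j+t<k-d$.
\end{proposition}
\begin{proof}
Fix $j$ and $w=w_j$, and put $r=2^t$. The property depends only on the head and the
tail at cut $j$. We modify the two separately.

In the head, let $\ell=k-d$. Since $w_{\ell-1}<2w_\ell$, two arc ends of $G_\ell$ lie
at the same vertex. Move one of them to a new vertex. Continue this vertex through
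the levels $\ell-1,\dots,j+1$, using new vertices only: by disjoint proper arcs on the
first $t$ levels, and by loops on the others. This is possible because
$\ell-1-j\ge t$. The new head has $w+r$ classes and at most $1+(r-1)=r$ additional
nodes. The old head is recovered from $\ell$, the moved end and its former vertex, in
$n^{O(1)}$ ways.

In the tail, at most $2(2w-w_{j-1})\le0.2w$ arc ends of $G_j$ share their vertex with
another end. So there are at most $0.1w$ loops, and at least $0.8w$ proper arcs
meeting no other arc. Choose $r$ of the latter and replace each by the two loops at
its ends. The new tail has $w+r$ elements and $r$ fewer nodes. There are at least
$(0.7w)^r/r!$ choices. Undoing one means choosing $r$ ordered pairs among at most
$0.3w$ loops, in at most $(0.3w)^{2r}/r!$ ways.

An old pair (head, tail) carries $w!$ functions. A new pair carries
$(w+r)!\ge w^rw!$ functions, all in $\cB_n$. The number of functions in question is
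thus at most $n^{O(1)}(0.09/0.7)^rM(n)$, and $0.09/0.7<1/7$. \Qed
\end{proof}

\begin{proposition}
\label{prop:bottom}
Outside a negligible set, $F_{j-1}$ is full whenever $w_j\ge k^3w_{j-1}$.
\end{proposition}
\begin{proof}
Let $v=w_{j-1}$. Among the functions of $x_1,\dots,x_{j-1}$ missing from $F_{j-1}$,
take one, $g$, whose root has least index. It is constant or its two children lie in
$F_{j-1}$, so adding it to $F_{j-1}$ creates at most one node. In $G_j$, set aside the
loops and one arc at each old vertex. Replace one further arc by the loop $(g,g)$,
which removes a node.

At least $(k^3-3)v$ arcs remain, and at most $v$ have a given high end. Choose
$r=\lfloor k^3/10\rfloor$ of them with distinct high ends, and move their low ends to
$g$. There are at least $((k^3-3-r)v)^r/r!\ge(8v)^r$ choices, and the result lies in
$\cB_n$. It is undone by naming the vertex $g$, the former low ends and the replaced
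arc, in at most $(v+1)v^{r+2}$ ways. \Qed
\end{proof}

\begin{proposition}
\label{prop:wide}
Outside a negligible set, $w_j\ge L$ for all $J<j\le k-d$.
\end{proposition}
\begin{proof}
We discard the functions of size less than $n/2$ and the exceptions to
Propositions~\ref{prop:narrow}, \ref{prop:top} and~\ref{prop:bottom}, with
$t=\lceil3\log k\rceil$. Some width exceeds $W$. Let $m$ be the least index with
$w_m>W$.

By Proposition~\ref{prop:narrow}(ii), $W\ge w_{m-1}>2^{2^{m-2}}\ge w_{m-3}^2$. Hence
$w_m/w_{m-3}>\sqrt W\ge k^9$, and some $\ell\in\{m-2,m-1,m\}$ has
$w_\ell\ge k^3w_{\ell-1}$. Take the largest such $\ell$. Then $J\ge\ell-1$ by
Proposition~\ref{prop:bottom}, and $w_\ell,\dots,w_m\ge W/k^6=L$. This settles the case
$j\le m$.

Now let $j>m$ and $w_j\le W/k^4$. It suffices to show that $j>k-d$. Let $i$ be least
such that $w_i,\dots,w_j\le W$. Then $w_{i-1}>W$, so $w_i>W/2$ and $j-i>4\log k-1$. By
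Proposition~\ref{prop:narrow}(i),
\[
\prod_{\ell=i+1}^{j}\frac{w_{\ell-1}}{2w_\ell}>\frac12 .
\]
All factors are at most $1$, and $0.95^{14}<1/2$. So some level
$\ell\in\{i+1,\dots,i+14\}$ is doubling, and it has $w_\ell\ge W/2^{15}$.
Proposition~\ref{prop:top} gives $k-d\le\ell+t<j$. \Qed
\end{proof}

\par\smallskip
\noindent\textbf{The wide levels.}
We now bound the degrees, and show that a wide level contains many proper arcs and,
unless it is doubling, many loops.

\begin{proposition}
\label{prop:middle}
Outside a negligible set, the following holds for all $j\ge 1$.
\begin{itemize}[topsep=0pt]
\item[(i)] Every vertex of $G_j$ meets at most $\Delta_j=21(k^3+w_j/w_{j-1})$ arcs.
\item[(ii)] If $w_j\ge L$, then $p_j\ge n/k^{12}$.
\item[(iii)] If $w_j,w_{j-1}\ge L$ and level $j$ is not doubling, then
$s_j\ge w_j/k^{12}$.
\end{itemize}
\end{proposition}
\begin{proof}
Write $w=w_j$ and $v=w_{j-1}$.

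(i) Let $D=k^3+w/v$. By symmetry, suppose that a vertex $a$ is the low end of at
least $10D$ proper arcs, so that $v\ge10D$. At most $2w/v\le2D$ vertices are the high
end of more than $v/2$ arcs. Hence, for at least $8D$ proper arcs $(a,b)$, there are
at least $v/3$ vertices $a'\ne b$ such that $(a',b)$ is not an arc. Replace $r=k^3$ of
these arcs $(a,b)$ by such arcs $(a',b)$. The size is unchanged. There are at least
$(7Dv/3)^r/r!\ge(2w)^r/r!$ modifications. Each is undone by naming $a$ and the $r$
arcs, in at most $v\,w^r/r!$ ways.

(ii) Suppose $p_j<n/k^{12}$ and put $P=L/(100k)$, so that $p_j=o(P)$. Since
$p_1+\dots+p_j\ge L-2$, there is a largest $i<j$ with $p_i\ge P$. The levels
$i+1,\dots,j$ hold fewer than $L/100$ nodes. So $w_i\ge0.99L$, and at most
$L/50\le0.03w_i$ elements of $F_i$ have a parent on these levels. The classes of
the head attached to these elements are determined by the head alone. After
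shuffling cut $i$, the number of nodes of level $i$ with no such parent has mean at
least $0.97P$. By~\eqref{eq:azuma} it is at least $P/2$, except with probability
$e^{-\Omega(P^2/n)}$. We may therefore assume that it is at least $P/2$.

Discard those of these nodes that have the same pair of children as a node of level
$j$. At least $4r$ remain, where $r=\lfloor P/10\rfloor$. Any $r$ of them can be moved
to level $j$ without violating Definition~\ref{def:bdd}. This gives at least $4^r$
modifications, and each is undone in at most $2^{r+n/k^{12}}$ ways.

(iii) Suppose $s_j<w/k^{12}$. By (i) we may assume that all degrees in $G_j$ are
$O(k^{10})$. Since $v<1.9w$, fewer than $0.95w$ proper arcs meet no other arc. Only
$O(w/k^2)$ arcs meet a vertex carrying a loop. So at least $0.04w$ proper arcs meet
another arc and no loop. Among them choose greedily $\Omega(w/k^{10})$
vertex-disjoint arcs, and in each mark an end shared with another arc.

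Replace $r=\lceil w/k^{12}\rceil$ of the chosen arcs by loops at their unmarked ends.
No vertex becomes isolated, since the other arcs at a marked end were not chosen.
This gives $\Omega(k^2)^r$ modifications, with results in $\cB_{n-r}$. A result has
fewer than $2r$ loops in $G_j$, so it is undone in at most $4^r(2v)^r=O(n)^r$ ways.
By Proposition~\ref{prop:growth}, there are at most $O(k^{-2})^rM(n)$ such
functions, and $r\ge k^3$. \Qed
\end{proof}

\begin{definition}[Regular function]
For nonconstant $f$, let $h=h(f)$ be the least integer $h\ge d$ such that no level
$j$ with $J+2\le j\le k-h$ is doubling, and put $R(f)=h!\,(J+1)!$. We call $f$
\emph{regular} if it is nonconstant, satisfies the conclusions of
Propositions~\ref{prop:wide} and~\ref{prop:middle}, and has $h\le d+3\log k+2$.
\end{definition}
Regularity depends only on the isomorphism types of the level graphs. A regular
function has $h\le\log n+3\log k+3\le2\log n$, and thus $k-h\ge J+2$
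by~\eqref{eq:range}. It also has $w_J\ge\sqrt{w_{J+1}}\ge\sqrt L$, so $J\ge1$.

\begin{proposition}
\label{prop:regular}
The functions of $\cB_n$ that are not regular form a negligible set. All but
$e^{-\Omega(\log^2n)}M(n)$ regular functions satisfy
\begin{equation}
\label{eq:tight}
R(f)\le\rho\,d(f)!,\qquad\text{where}\quad\rho=2^{O((\log\log n)^2)}=n^{o(1)}.
\end{equation}
\end{proposition}
\begin{proof}
Assume the conclusion of Proposition~\ref{prop:wide}. If $h>d+t+1$, then level
$j=k-h+1$ is doubling, with $w_j\ge L$ and $j+t<k-d$. Proposition~\ref{prop:top} with
$t=\lceil3\log k\rceil$ gives the first claim. With $t=\lceil2\log\log n\rceil$ it gives
the second, since $h\le d+t+1$ implies $R(f)/d!\le(2\log n)^{t+1}(J+1)!$. \Qed
\end{proof}

\section{Ordering, Counting and Generating BDDs}
\label{sec:algo}

In this section we show that the order of a diagram can be read from the values of
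its function. We then compare different orders.

\subsubsection*{Reading the order}
For a regular $f$, put $\pi_j=1$ if $j\le J$ and $\pi_j=p_j/w_j$ otherwise. Put
$q_j=1-\pi_j$. We also write $\pi_x,q_x$ when $x=x_j$. Then $\pi_j=1$ for $j>k-d$, and
\begin{equation}
\label{eq:pi}
\pi_j\ge k^{-12}/2\ \text{ for all }j,\qquad
q_j\ge k^{-12}\ \text{ for }J+2\le j\le k-h.
\end{equation}
For $\alpha\in\{0,1\}^k$ and a set $U$ of variables, $\alpha^U$ denotes $\alpha$ with the
variables of $U$ flipped.

\begin{definition}[Pattern]
Let $S$ be a set of at most three variables. The \emph{pattern} of $f$ at $\alpha$ is
the map $U\mapsto f(\alpha^U)$ on the subsets of $S$. The \emph{ideal pattern} is the
following random map. Start with all subsets of $S$ in one class. For each $x\in S$
from top to bottom, and independently for each current class, split the class with
probability $\pi_x$ according to whether its members contain $x$. Finally give
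independent uniform bits to the classes.
\end{definition}

\begin{proposition}
\label{prop:pattern}
Outside a negligible set, a function $f\in\cB_n$ is regular and, for every $S$, the
law of its pattern at a uniform $\alpha$ is within $\ell_1$ distance $k^{-30}$ of the law
of the ideal pattern. We call such a function \emph{typical}.
\end{proposition}
\begin{proof}
Let $\Phi_j$ be the following operation on laws of patterns. If $x_j\notin S$, it is the
identity. If $x_j\in S$, then $\Phi_j(\nu)$ is the law of a pattern whose two halves
($x_j\notin U$ and $x_j\in U$) are independent samples of $\nu$ with probability
$\pi_j$, and two copies of one sample otherwise. The ideal law is obtained by applying
$\Phi_1,\dots,\Phi_k$ in turn to a uniform bit.

Let $f$ be regular and fix $\alpha_1,\dots,\alpha_{k-d}$. For $j\le k-d$, let $\nu_j$ be the
law of the pattern at $(\alpha_1,\dots,\alpha_j)$, on $S\cap\{x_1,\dots,x_j\}$, of a
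uniform element of $F_j$. Since $F_J$ is full, $\nu_J$ is uniform, and it coincides
with the ideal law after $J$ steps.

For $J<j\le k-d$, shuffle cut $j-1$. This fixes $\nu_{j-1}$. A loop of $G_j$ moves to a
uniform vertex, and a proper arc to a uniform pair of distinct vertices. Hence
$\E\nu_j=\Phi_j(\nu_{j-1})+O(1/w_{j-1})$. A transposition changes each coordinate of
$\nu_j$ by at most $c=2\Delta_j/w_j$, and
\[
w_{j-1}c^2=O\big(k^6n/L^2+1/\sqrt L\big)=O(k^{-70}).
\]
By~\eqref{eq:azuma}, $\nu_j=\Phi_j(\nu_{j-1})+O(k^{-33})$ except with probability
$e^{-\Omega(k^4)}$.

Let $\nu$ be the law of the pattern of $f$ when the top $d$ coordinates of $\alpha$ are
uniform, and shuffle cut $k-d$. Distinct assignments of these coordinates lead to
uniformly chosen distinct elements of $F_{k-d}$. Hence
$\E\nu=\Phi_k\cdots\Phi_{k-d+1}(\nu_{k-d})+O(2^{-d})$. A transposition changes each
coordinate of $\nu$ by at most $16\cdot2^{-d}$, and $2^d\ge L$. So the same deviation
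bound holds.

There are $2^{O(k)}$ choices of $S$, $\alpha$ and $j$, so all these estimates hold
outside a negligible set. At most three of the $\Phi_j$ differ from the identity, and
they are $2$-Lipschitz for the $\ell_1$ distance. The total error is thus
$O(k^{-32})$. It remains to average over $\alpha_1,\dots,\alpha_{k-d}$. \Qed
\end{proof}

Low-order statistics have been used before to recover random structures, for
instance random decision trees~\cite{JS05}. We use the following two, which make no
reference to any order. For $\chi=(-1)^f$, a uniform $\alpha$, and a set $U$ of at most
two variables other than $y$, put
\[
q(y)=\E\big[\chi(\alpha)\chi(\alpha^{\{y\}})\big],\qquad
Q(y,U)=\E\big[\chi(\alpha)\chi(\alpha^{\{y\}})\chi(\alpha^{U})\chi(\alpha^{U\cup\{y\}})\big].
\]
Let $\hat q,\hat Q$ be any numbers within $k^{-30}$ of $q,Q$. Call $y$ a \emph{pivot} if
$k^{-13}\le\hat q(y)\le1-k^{-13}$.

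\begin{proposition}
\label{prop:read}
Let $f$ be typical. Every $x_j$ with $J+2\le j\le k-h$ is a pivot, and every pivot
$x_j$ has $J<j\le k-d$. For each pivot $y$ there is a variable $z\ne y$ with
\[
|\hat q(z)|\le k^{-29}\qquad\text{and}\qquad|\hat Q(y,\{z\})-\hat q(y)|\le k^{-28}.
\]
For any such $z$, the variables above $y$ are exactly the $x\notin\{y,z\}$ such that
$\hat Q(y,\{x,z\})\le\hat q(y)-k^{-27}$.
\end{proposition}
\begin{proof}
In the ideal pattern, a product of signs has conditional mean $1$ if each class
contains an even number of the points involved, and $0$ otherwise. So the ideal
value of $q(y)$ is $q_y$, and the first two claims follow from~\eqref{eq:pi} and the
definition of $\pi_j$.

Let $a$ be the product of the $q_x$ over the $x\in U$ above $y$, and $b$ the product over
those below $y$. With probability $1-a$, the pairs $\{\emptyset,\{y\}\}$ and
$\{U,U\cup\{y\}\}$ are separated before $y$ is processed, and then neither may be split
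by $y$. Otherwise, either $y$ does not split their common class, and all final
classes are even; or it does, and then each of the two resulting pairs must stay
together. The ideal value of $Q(y,U)$ is therefore
\[
(1-a)\,q_y^2+a\,(q_y+\pi_yb^2).
\]

A pivot has $\pi_yq_y\ge k^{-13}/3$. If $q_z=O(k^{-29})$, then up to $O(k^{-29})$ the value
of $Q(y,\{z\})$ is $q_y$ when $z$ is below $y$, and $q_y-\pi_yq_y$ when $z$ is above $y$.
So $z=x_1$ satisfies the two conditions, and any $z$ satisfying them is below $y$.
For such a $z$, again up to $O(k^{-29})$,
\[
Q(y,\{x,z\})=
\begin{cases}
q_y-\pi_x\pi_yq_y&\text{if $x$ is above $y$,}\\
q_y&\text{if $x$ is below $y$.}
\end{cases}
\]
Since $\pi_x\pi_yq_y\ge k^{-25}/6$, the threshold separates the two cases. \Qed
\end{proof}

\subsubsection*{Optimality of the order}
For an order $\sigma$, let $f^\sigma$ be $f$ with its variables renamed so that $\sigma$
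becomes the standard order. Thus $|f^\sigma|$ is the size of $f$ in the order $\sigma$.

\begin{definition}[Rigid function]
An order $\sigma$ is \emph{admissible} for $f$ if $|f^\sigma|\le n$. We denote by $\cC_n$
the set of functions having an admissible order. A function $f\in\cC_n$ is
\emph{rigid} if $f^\sigma$ is typical for every admissible $\sigma$.
\end{definition}
Rigidity is invariant under renaming the variables.

\begin{proposition}
\label{prop:rigid}
The functions of $\cC_n$ that are not rigid form a negligible set. If $f\in\cB_n$ is
rigid, every admissible order is obtained from the standard one by permuting the
first $h(f)$ variables among themselves and the last $J(f)+1$ among themselves. In
particular there are at most $R(f)$ admissible orders.
\end{proposition}
\begin{proof}
A function of $\cC_n$ that is not rigid is one of the at most $k!$ renamings of an
atypical function of $\cB_n$. This proves the first claim. For the second, let $\sigma$
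be admissible. Apply Proposition~\ref{prop:read} to $f$ and to $f^\sigma$, with the
exact values of $q$ and $Q$. Up to the renaming, these values are the same for the
two functions. Hence each pivot has the same set of variables above it in both
orders, and $x_{J+2},\dots,x_{k-h}$ are pivots. \Qed
\end{proof}

\begin{theorem}
\label{thm:optimal}
Let $k^{150}\le n\le2^k/k^{150}$, and let $f$ be the function of a uniformly random
\BDD\ of size $n$ on $k$ variables.
\begin{itemize}[topsep=0pt]
\item[(i)] With probability at least $1-n^{-1+o(1)}$, no order gives a diagram of $f$
with fewer than $n$ nodes.
\item[(ii)] With probability $1-e^{-\Omega(k^3)}$, every order giving at most $n$ nodes
differs from the standard one only by a permutation of at most $\log n+3\log k+3$
first variables and a permutation of at most $\log\log n+2$ last variables.
\end{itemize}
\end{theorem}
\begin{proof}
Part (ii) follows from Propositions~\ref{prop:growth} and~\ref{prop:rigid}. For (i),
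let $\cE$ be the set of rigid $f\in\cB_n$ such that $|f^\sigma|<n$ for some $\sigma$.
Permuting the first $d(f^\sigma)$ variables of $\sigma$ changes neither the size nor the
depth. So each $f\in\cE$ satisfies
\[
\sum_{\sigma\,:\,|f^\sigma|<n}\frac1{d(f^\sigma)!}\ \ge\ 1 .
\]
Sum over $f\in\cE$ and group the pairs $(f,\sigma)$ according to $g=f^\sigma$, which is a
rigid function of $\cB_{n-1}$. Given $g$, the pair is determined by the order of the
variables of $g$ that corresponds to the standard order of $f$. This order is
admissible for $g$, so there are at most $R(g)$ pairs. By
Propositions~\ref{prop:regular} and~\ref{prop:growth}, and since
$R(g)\le n^{O(\log\log n)}$ for every regular $g$,
\[
|\cE|\le\sum_{\substack{g\in\cB_{n-1}\\ g\text{ regular}}}\frac{R(g)}{d(g)!}
\le\rho\,M(n-1)+e^{-\Omega(\log^2n)}M(n)\le n^{-1+o(1)}M(n).
\]
The functions that are not rigid are negligible, and at least $M(n)/2$ functions
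have size $n$. \Qed
\end{proof}

\subsubsection*{Finding an optimal diagram}
We first recall how to reorder a block of at most $2\log n$ consecutive variables,
lying between two cuts $j>i$. Its \emph{table} gives, for each element of $F_j$ and
each assignment of the block, the resulting element of $F_i$. Permuting the block
does not affect the number of nodes on the other levels. The number of nodes testing
a variable $x$ of the block depends only on the set of block variables placed before
$x$. It is the number of distinct subtables, obtained by fixing an element of $F_j$
and these variables, that depend on $x$. The dynamic program of Friedman and
Supowit~\cite{FS90}, run over the at most $n^2$ subsets of the block, thus finds a
best order of the block, its nodes, and the number of best orders in time $n^{O(1)}$.

To obtain the tables from evaluations, we must be able to tell subfunctions apart.

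\begin{proposition}
\label{prop:separate}
Let $f$ be uniform among the regular functions of size $n$. With probability
$1-O(n^{-2})$, for every $j\le k-d$, any two distinct elements of $F_j$ differ on a
fraction at least $1/(64k)$ of their inputs.
\end{proposition}
\begin{proof}
Distinct functions of at most $J+1$ variables differ on a fraction at least
$2^{-J-1}\ge1/(2k)$ of their inputs. For $j>J+1$, we follow a pair of distinct elements
of $F_j$ down to cut $J+1$, guided by a uniform $\alpha$. At level $\ell$ the pair
consists of two distinct arcs. If they have the same low end we pass to their high
ends, and conversely; such a step is \emph{forced}. Otherwise we pass to the ends
selected by $\alpha_\ell$. The two elements always remain distinct.

For $J+2\le\ell\le k-d$, the proportion of pairs giving a forced step is at most
$2\Delta_\ell/(w_\ell-1)\le\eta$, where $\eta=O(k^{20}/n)$. Let $\varphi_r(j)$ be the
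probability, over $f$, $\alpha$ and a uniform ordered pair of distinct elements of
$F_j$, of meeting at least $r$ forced steps. Shuffling cut $j-1$ does not change
whether the first step is forced, and it makes the next pair uniform in $F_{j-1}$.
Hence
\[
\varphi_r(j)\le\varphi_r(j-1)+\eta\,\varphi_{r-1}(j-1).
\]
As $\varphi_0=1$ and $\varphi_r(J+1)=0$ for $r\ge1$, we get
$\varphi_5(j)\le(k\eta)^5=O(n^{-4.3})$.

There are $O(kn^2)$ pairs in all. By Markov's inequality, with probability
$1-O(n^{-2})$ every pair meets at most four forced steps for at least half of the
$\alpha$. The assignment actually followed determines which steps were forced, so it
comes from at most $16$ such values of $(\alpha_{J+2},\dots,\alpha_j)$. Thus a fraction at
least $1/32$ of the assignments of $x_{J+2},\dots,x_j$ leave the two functions
distinct. \Qed
\end{proof}

\begin{theorem}
\label{thm:recover}
Let $k^{150}\le n\le2^k/k^{150}$. Let $f$ be the function of a uniformly random \BDD\ of
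size $n$ on $k$ variables, with its variables renamed by an unknown permutation. There
is a randomized algorithm which, given $n$, $k$ and an oracle evaluating $f$, runs in
time $n^{O(1)}$ and returns, with probability at least $1-n^{-1+o(1)}$, a diagram of $f$
of minimum size over all orders.
\end{theorem}
\begin{proof}
We may assume that, in the hidden order, $f$ is typical and satisfies the conclusions
of Theorem~\ref{thm:optimal}(i) and Proposition~\ref{prop:separate}. Estimate each
of the $O(k^3)$ values of $q$ and $Q$ from $k^{62}$ random inputs. By Hoeffding's
inequality, all errors are at most $k^{-30}$ except with probability
$e^{-\Omega(k^2)}$. Proposition~\ref{prop:read} then gives the pivots and the set of
variables above each. This cuts the hidden order into known consecutive blocks: the
pivots and the intervals they delimit. Each block has at most
$\max(h,J+1)\le2\log n$ variables, and its lower cut has index at most $k-d$.

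Process the blocks from the top, keeping for each element of the current cut one
partial assignment that induces it. Extend these by the at most $n^2$ assignments of
the block. Group the resulting subfunctions according to their values on $k^3$ common
random assignments of the remaining variables. Two distinct elements of the next cut
fall in the same group with probability at most $e^{-k^2/64}$. So all tables are
correct except with probability $e^{-\Omega(k^2)}$.

Finally, reorder each block optimally. The hidden order is among those considered,
so the resulting diagram has at most $n$ nodes and is optimal. The computation is
stopped if a block or a cut exceeds the above bounds. \Qed
\end{proof}
In particular the theorem applies when $f$ is given by a circuit, or by its diagram
in an arbitrary order, each oracle call costing one evaluation.

\subsubsection*{Counting and generating by optimal size}
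The set $\cC_n$ is the union of the $k!$ renamed copies of $\cB_n$. As in the method of
Karp, Luby and Madras~\cite{KLM89}, we sample from a copy and correct for
multiplicity. In general this would require solving the ordering problem, but by
Proposition~\ref{prop:rigid} it is enough to reorder two blocks.

\begin{theorem}
\label{thm:sample}
Let $k^{150}\le n\le2^k/k^{150}$, and let $\cC_n$ be the set of Boolean functions of $k$
variables whose size in the best order is at most $n$.
\begin{itemize}[topsep=0pt]
\item[(i)] In expected time $n^{O(1)}$ one can generate a function whose law is within
total variation distance $e^{-\Omega(k^3)}$ of the uniform law on $\cC_n$. It is given
by a diagram that is optimally ordered with probability $1-e^{-\Omega(k^3)}$.
\item[(ii)] For $2^{-k^2}\le\varepsilon<1$, one can compute $|\cC_n|$ within a factor
$1\pm\varepsilon$, with probability at least $3/4$, in expected time
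$(n/\varepsilon)^{O(1)}$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $Z=\sum_{g\in\cB_n}1/d(g)!$. We first explain how to compute $Z$ and how to draw
$g\in\cB_n$ with probability $1/(Z\,d(g)!)$. As in~\cite{CG23}, we proceed level by
level with inclusion--exclusion. The number of level graphs on $v$ given vertices
with $s$ loops and $p$ proper arcs is
\[
T(v,s,p)=\sum_{i=0}^v(-1)^i\binom vi\binom{v-i}s\binom{(v-i)(v-i-1)}p .
\]
There are $\binom2{w_0}\prod_jT(w_{j-1},s_j,p_j)$ functions with prescribed $w_0$ and
$(s_j,p_j)_j$. The condition $d(g)=d$ reads $w_{k-d}=2^d$ and $w_{k-d-1}<2^{d+1}$. For
each $d$, a dynamic program over the index, the width and the number of nodes used
sums these products. It yields $Z$, and lets us draw $d$ and $(s_j,p_j)_j$ with the
required probabilities. Each level graph is then drawn one arc at a time, with
probabilities proportional to the numbers of completions. These are given by the same
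inclusion--exclusion over the vertices not yet met. All integers have $n^{O(1)}$ bits.

One \emph{trial} consists of the following steps, and takes expected time $n^{O(1)}$.
\begin{enumerate}[topsep=2pt]
\item Draw $g$ as above, and reject if $g$ is not regular.
\item Among the orders that permute only the first $h(g)$ and the last $J(g)+1$
variables, each group among itself, compute the least size and the number $\omega$ of
orders attaining it. Reject if this size is less than $|g|$.
\item Accept with probability $d(g)!/\omega$, which is at most $1$. In that case return
the diagram of $g$ with its variables renamed uniformly at random.
\end{enumerate}

If $g$ is rigid, step 2 examines all its admissible orders. So $g$ passes this step
exactly when it is optimally ordered, and $\omega$ is then its number of optimal
orders. A trial therefore returns a given rigid $f\in\cC_n$ with probability
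\[
\sum_{\sigma\text{ optimal}}\frac1{k!}\cdot\frac1{Z\,d(f^\sigma)!}\cdot
\frac{d(f^\sigma)!}{\omega}=\frac1{k!\,Z}.
\]
It draws a function that is not rigid with probability at most
$e^{-\Omega(k^3)}M(n)/Z$. As $M(n)\le|\cC_n|$, this is at most
$e^{-\Omega(k^3)}|\cC_n|/(k!\,Z)$. Hence a trial accepts with probability
\begin{equation}
\label{eq:accept}
\big(1\pm e^{-\Omega(k^3)}\big)\,\frac{|\cC_n|}{k!\,Z},
\end{equation}
and conditionally on acceptance its output is as stated in (i).

It remains to bound~\eqref{eq:accept} from below. We have
\[
k!\,Z=\sum_{f\in\cC_n}\ \sum_{\sigma\text{ admissible}}\frac1{d(f^\sigma)!}.
\]
Since $d\le\log(n+2)$, we also have $Z\ge n^{-O(\log\log n)}M(n)$. By
Propositions~\ref{prop:regular} and~\ref{prop:rigid}, the terms in which $f^\sigma$ is
not rigid or violates~\eqref{eq:tight} add up to at most
$k!\,e^{-\Omega(\log^2n)}M(n)\le k!\,Z/2$. Every other term is at most
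$\rho/R(f^\sigma)$, hence at most $\rho$ divided by the number of admissible orders of
$f$. So $k!\,Z\le2\rho\,|\cC_n|$, and a trial accepts with probability $\Omega(1/\rho)$.
Repeating trials until one accepts proves (i). For (ii), run
$O(\rho/\varepsilon^2)$ trials and multiply the frequency of acceptance by $k!\,Z$.
Chebyshev's inequality and~\eqref{eq:accept} give the claim. \Qed
\end{proof}

\par\smallskip
\emph{To conclude, the main question left open is the lower end of the
range~\eqref{eq:range}. Some lower bound on $n$ is needed for
Theorem~\ref{thm:optimal}(ii), since a variable carried by no node can be placed
anywhere. We know of no such obstacle for Theorem~\ref{thm:optimal}(i), and we
conjecture that it holds for linear sizes too. Our method does not reach them, as it
needs exceptional sets of density well below $1/k!$. It would also be interesting to
know whether a uniform diagram remains of minimum size among read-once branching
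programs, in which each path may use its own order.}

\end{document}
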